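\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exe}{Example}

\begin{document}
\title{Minimax rates and adaptation for densities\\ with irregularities at unknown points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a density that is $\alpha$-H\"older except at finitely many isolated points, where its regularity drops to $\beta$. With a bandwidth that depends on these points, Duval and Schmisser obtained the rate $n^{-p\alpha/(2\alpha+1)}+n^{-(p\beta+1)/(2\beta+1)}$ for the $p$-th power of the $L_p$ loss. We show that $\beta$ can be replaced by $2\lceil\beta\rceil$, and that the new rate is minimax when the points are unknown. One estimator attains it with no logarithmic loss, although it uses neither the regularities nor the number or positions of the points. The same estimator is minimax for the uniform norm, where a kink costs $n^{-2/5}$. We also show that the gain is lost if sufficiently many irregularities are allowed to cluster, and we give the exact rate in that case.
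\end{abstract}

\section{Introduction}

\subsection{Context and motivations}

A single jump in a density, or in one of its derivatives, slows down kernel estimators with a global bandwidth (see \cite{Eeden,CH}). If its position is known, each side can be treated separately with a boundary correction such as that of \cite{CFM}. The difficult case is that of unknown positions.

For the $L_2$ loss, finitely many unknown jumps do not change the rate \cite{Oud,HKP}. Larger values of $p$ give more weight to the neighbourhood of the irregularities, and less is known. In regression, Spokoiny \cite{Spo} fits polynomials on data-driven windows and obtains pointwise bounds, with logarithmic factors, outside small intervals around the change points. Li, Guo and Munk \cite{LGM} bound $L_p$ risks for piecewise H\"older functions of order at most one. One can also use the adaptive theory on Besov balls \cite{DJKP,LMS}. However, a function whose $k$-th derivative jumps belongs to $B^s_{q,\infty}$ only if $s\le k+1/q$, so for $p>2$ no such embedding gives a rate faster than $n^{-(kp+1)/(2k+1)}$.

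The closest work is that of Duval and Schmisser \cite{DS}. They study densities that are piecewise $\alpha$-H\"older and globally $\beta$-H\"older, $0\le\beta<\alpha$. Their main result (Theorem 1) provides a variable bandwidth $h_0$, built from $\alpha$, $\beta$ and the positions of the irregularities, such that on a compact interval $I_0$
\begin{equation}\label{eq:DS}
\E\|\hat f_{h_0}-f\|_{p,I_0}^p\le C\Big(n^{-\frac{p\alpha}{2\alpha+1}}+n^{-\frac{p\beta+1}{2\beta+1}}+\frac{\log n}{n}\one_{p=2}\Big).
\end{equation}
Their adaptive estimator loses a factor $(\log n)^{p/2}$, and their lower bound concerns a larger class.

Two neighbouring problems are relevant. The first is to locate a change point. For a jump in the $k$-th derivative of a piecewise polynomial, the precision obtained in \cite{YCX} is $(\log n/n)^{1/(2k+1)}$, which corresponds again to the exponent $(kp+1)/(2k+1)$. In the parametric model with two linear pieces, Chen \cite{Chen} locates a kink faster by preferring a continuous fit. The second problem is to approximate a continuous piecewise smooth function from exact values on a grid of step $h$. There the worst case error is of order $h^2$, however smooth the pieces are \cite{ACDD,PW}. This is a deterministic counterpart, for $k=1$, of the phenomenon established below.

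\medskip
In this work we determine the minimax rate for unknown isolated irregularities. More precisely, with $k=\lceil\beta\rceil$, we construct an estimator such that (Theorem \ref{thm:UB})
\[
\E\|\hat f-f\|_{p,I_0}^p\le C\Big(n^{-\frac{p\alpha}{2\alpha+1}}+n^{-\frac{2kp+1}{4k+1}}\Big),
\]
and we prove a matching lower bound on the same class (Theorem \ref{thm:LB}). If $\beta>0$, the gain over \eqref{eq:DS} is a power of $n$ whenever the second term of \eqref{eq:DS} strictly dominates the first. For $p>2$ and $k\ge1$, the new exponent also exceeds the Besov exponent $(kp+1)/(2k+1)$. The estimator is adaptive, and no minimal size is assumed for the jumps.

\medskip
We finish this section with notation and standard inequalities. Section \ref{sec:rates} states the rates, first for isolated irregularities and then for irregularities that may cluster. The estimator is built in Section \ref{sec:adapt}, and the proofs are in Section \ref{sec:prf}.

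\subsection{Kernel estimators}

Let $X_1,\dots,X_n$, $n\ge3$, be independent with law $\mu$ and density $f$, and let $\mu_n$ be their empirical measure. We estimate $f$ on $I_0=[0,1]$. Regularity is assumed on an open interval $I\supset\,]-1,2[$. We fix an integer $r\ge1$ and a kernel as follows.
\begin{enumerate}[label=($\mathcal A$0)]
\item $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int y^iK(y)\rmd y=0$ for $1\le i<r$.
\end{enumerate}
Set $K_h=h^{-1}K(\cdot/h)$, $\hat f_h(x)=\int K_h(y-x)\mu_n(\rmd y)$ and $f_h=\E\hat f_h$.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|_{p,J}$ for the $L_p(J)$ norm, $\|\cdot\|_J$ for the $L_\infty(J)$ norm, and $|J|$ for the Lebesgue measure of $J$. The smallest integer larger than or equal to $s$ is $\lceil s\rceil$. Positive constants $c,C,n_0$ may depend on $p$, on the parameters of the class and on those of the estimator, but not on $n$, $f$ or $x$. A constant $C_r$ depends on $r$ only.

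\begin{defi}[H\"older space]
For $s>0$ and $i=\lceil s\rceil-1$, $\Sigma(s,L,M,J)$ is the set of $g\in C^{i}(J)$ with $|g|\le M$ and $|g^{(i)}(x)-g^{(i)}(y)|\le L|x-y|^{s-i}$ whenever $|x-y|\le1$. For $s=0$ we only require $|g|\le M$ and $|g(x)-g(y)|\le L$ whenever $|x-y|\le 1$.
\end{defi}

Suppose that $f\in\Sigma(\alpha,L,M,]x-h,x+h[)$, with $\alpha\le r$ and $1/n\le h\le1$. Taylor's formula and Rosenthal's inequality give, for $p\ge1$,
\begin{equation}\label{eq:kernel}
|f_h(x)-f(x)|\le L\|K\|_1h^\alpha,\qquad \E|\hat f_h(x)-f_h(x)|^p\le C(nh)^{-p/2}.
\end{equation}
We use Bernstein's inequality in the form
\begin{equation}\label{eq:Bern}
\PP\Big(\int g\,\rmd(\mu_n-\mu)\ge z\Big)\le\exp\Big(-\frac{nz^2}{2\int g^2\rmd\mu+2\|g\|_\infty z}\Big),\qquad z>0.
\end{equation}

\section{Estimation with unknown irregularities}\label{sec:rates}

\subsection{Rates on piecewise H\"older densities}

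Throughout, $0\le\beta<\alpha\le r$, $L,M>0$, $m\ge1$, and
\[
k=\lceil\beta\rceil,\qquad \ell=\lceil\alpha\rceil-1 .
\]

\begin{defi}[Piecewise H\"older class]
For $\Delta\ge0$, $\F(m,\Delta)$ is the set of densities $f\in\Sigma(\beta,L,M,I)$ with the following property. There is a set $\x\subset I$ of at most $m$ points, at mutual distances at least $\Delta$, such that the restriction of $f$ to each component $J$ of $I\setminus\x$ extends to an element of $\Sigma(\alpha,L,M,\bar J)$.
\end{defi}

The set $\x$ depends on $f$. The class of Theorem 1 in \cite{DS} corresponds to one given set $\x$. It is contained in $\F(m,\Delta)$, where $\Delta>0$ is the smallest gap of $\x$.

\begin{thm}\label{thm:UB}
Fix $\bar p>2$. The estimator $\hat f$ of Section \ref{sec:adapt} depends only on $(r,K,M,\bar p)$. For all $0\le\beta<\alpha\le r$, $L>0$, $m\ge1$, $\Delta>0$ and $1\le p\le\bar p$, it satisfies
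\begin{align}
\sup_{f\in\F(m,\Delta)}\E\|\hat f-f\|_{p,I_0}^p&\le C\Big(n^{-\frac{p\alpha}{2\alpha+1}}+n^{-\frac{2kp+1}{4k+1}}\Big),\label{eq:UBp}\\
\sup_{f\in\F(m,\Delta)}\E\|\hat f-f\|_{I_0}&\le C\Big(\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}+n^{-\frac{2k}{4k+1}}\Big).\label{eq:UBinf}
\end{align}
\end{thm}

The rate of a density without irregularities is thus preserved when $p(\alpha-2\lceil\beta\rceil)\le2\alpha+1$, whereas \eqref{eq:DS} requires $p(\alpha-\beta)\le2\alpha+1$. In particular, if $\alpha\le2\lceil\beta\rceil$, the irregularities do not affect the rate for any $p$. The adaptive procedure of \cite{DS} also uses upper bounds on $\alpha$, $\|f\|_\infty$ and $p$.

The order $2k$ has a simple explanation. Near an irregularity $t_0$, the two smooth branches of $f$ can be estimated and extrapolated almost at the rate given by $\alpha$. It remains to decide where to pass from one branch to the other. If this is done at $t$, the error between $t_0$ and $t$ is the difference $Q$ of the branches. Since $Q$ vanishes to order $k$ at $t_0$, this error is $O(|t-t_0|^k)$. If $t$ is also a zero of order $k$, it is $O(|t-t_0|^{2k})$. The estimator has to exploit this without knowing $k$, and without knowing how accurate the estimated branches are.

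\begin{exe}\textbf{Laplace and triangular densities.}
Here $\beta=1$ and $\alpha=r\ge2$. The second term of \eqref{eq:DS} is $n^{-(p+1)/3}$, and that of \eqref{eq:UBp} is $n^{-(2p+1)/5}$. For $r=4$, the smooth rate holds up to $p=9/2$ instead of $p=3$. For $r\ge3$ the uniform risk is $O(n^{-2/5})$, to be compared with the rate $(\log n/n)^{1/3}$ on a Lipschitz ball.
\end{exe}

\begin{exe}\textbf{Uniform and exponential densities.}
Here $\beta=0$, and \eqref{eq:UBp} reads $n^{-pr/(2r+1)}+n^{-1}$. This is the order of \eqref{eq:DS}, now reached without knowing the support. The factor $(\log n)^{p/2}$ in the adaptive bound of \cite{DS} is removed from both terms.
\end{exe}

\subsection{Lower bound result}

\begin{thm}\label{thm:LB}
Let $m\ge1$, $\Delta\ge0$ and $1\le p<\infty$. For $n\ge n_0$,
\begin{align*}
\inf_{\bar f}\sup_{f\in\F(m,\Delta)}\E\|\bar f-f\|_{p,I_0}^p&\ge c\Big(n^{-\frac{p\alpha}{2\alpha+1}}+n^{-\frac{2kp+1}{4k+1}}\Big),\\
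\inf_{\bar f}\sup_{f\in\F(m,\Delta)}\E\|\bar f-f\|_{I_0}&\ge c\Big(\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}+n^{-\frac{2k}{4k+1}}\Big),
\end{align*}
where the infima are over all estimators.
\end{thm}

Both rates of Theorem \ref{thm:UB} are therefore minimax. The lower bound of \cite{DS} has the exponent $(p\beta+1)/(2\beta+1)$, but its proof uses densities that are only $\beta$-regular on a whole interval of length $n^{-1/(2\beta+1)}$. Theorem \ref{thm:UB} shows that it does not carry over to isolated irregularities.

\subsection{Classes allowing clustered irregularities}

Unlike the constant in \eqref{eq:DS}, the constant in Theorem \ref{thm:UB} depends on $\Delta$. The next result shows that this cannot be avoided when the positions are unknown.

\begin{thm}\label{thm:cluster}
For all $0\le\beta<\alpha\le r$, $L>0$, $m\ge1$ and $1\le p\le\bar p$, the same estimator satisfies
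\[
\sup_{f\in\F(m,0)}\E\|\hat f-f\|_{p,I_0}^p\le C\Big(n^{-\frac{p\alpha}{2\alpha+1}}+\Big(\frac{\log n}{n}\Big)^{\frac{p\beta+1}{2\beta+1}}\Big).
\]
If $m(\ell+1-k)>\ell+1$, this is the minimax rate on $\F(m,0)$.
\end{thm}

The condition on $m$ ensures the existence of a compactly supported spline with $m$ knots. This dimension count is the one used by Shen, Han and Han \cite{SHH} in spline regression. For indicators of segments, the logarithmic cost of clustering appears in \cite{Bru}.

If $\alpha>2k$, the condition holds for all $m\ge2$. Since $\F(1,0)=\F(1,1)$, the rate is then known for every $m$ and every fixed $\Delta\ge0$. We make no claim of optimality when $\Delta=0$, $m\ge2$ and the condition fails.

\section{Spatial adaptation to unknown irregularities}\label{sec:adapt}

We combine a kernel estimator $\tilde f$, which has no logarithmic loss away from $\x$, with an estimator $\check f$ designed for the neighbourhood of $\x$. Two sufficiently large constants $D=D(r,K,M,\bar p)$ and $B=B(r,M)$ are fixed in the proofs. To \emph{truncate} a number means to project it on $[0,M]$, which cannot increase its distance to $f(x)$. We denote by $d(x)$ the distance from $x$ to $\x$.

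\paragraph{A variable bandwidth estimator.}
Let $h_j=2^{-j}$ and $v_j=(nh_j)^{-1/2}$. For $j\ge2$ with $j2^j\le n$, set
\[
Z_j(x)=|\hat f_{h_j}(x)-\hat f_{h_{j-1}}(x)|/v_j,\qquad \mathcal L_j(x)=(x+h_j\mathbb Z)\cap[0,1[.
\]
Such a level $j$ is \emph{active at $x$} if, for some $u\in\{1,\dots,j\}$,
\begin{equation}\label{eq:active}
Z_j(x)\ge D\sqrt u\qquad\text{and}\qquad\#\{y\in\mathcal L_j(x):Z_j(y)\ge D\sqrt u\}\ge2^{j-u}.
\end{equation}
Let $\hat\jmath(x)$ be the largest active level, or $1$ if there is none, and let $\tilde f(x)$ be the truncation of $\hat f_{h_{\hat\jmath(x)}}(x)$. This is a rule of the type of \cite{LMS}, with thresholds borrowed from false discovery rate methods \cite{ABDJ}.

\begin{prop}\label{prop:pilot}
Let $q=\bar p(2\alpha+1)/(2\alpha)$, $n\ge n_0$ and $f\in\F(m,0)$. There is a deterministic set $G\subset I_0$ with $|I_0\setminus G|\le Cn^{-1/(2\alpha+1)}$ such that
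\[
\E\|\tilde f-f\|_{p,G}^p\le Cn^{-\frac{p\alpha}{2\alpha+1}},\qquad 1\le p\le q.
\]
\end{prop}

\paragraph{An estimator with two branches.}
Let $\mathcal P$ be the space of polynomials of degree less than $r$. A \emph{broken polynomial} is a function $P_-\one_{]-\infty,t[}+P_+\one_{[t,\infty[}$ with $P_\pm\in\mathcal P$. Set
\[
\Lambda=D\log n,\qquad\sigma(h)=\sqrt{\frac{\Lambda}{nh}},\qquad\Gamma=e^{\sqrt{\log n}},\qquad a_\kappa=n^{-\frac{2\kappa}{4\kappa+1}}\quad(\kappa=0,\dots,r).
\]
The factor $\Gamma$ grows faster than any power of $\log n$ and slower than any power of $n$. A function $g$ is \emph{$A$-admissible} on an interval $W$ if
\[
\Big|\mu_n(J)-\int_Jg\Big|\le A|J|\sigma(|J|)\quad\text{for all intervals $J\subset W$ with $|J|\ge\Lambda/n$}.
\]
This is a multiresolution constraint as in \cite{DK}. Selecting a window by a test on the residuals follows \cite{Spo}. For each $x\in I_0$ we proceed in four steps.
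\begin{enumerate}
\item Let $W$ be the largest interval $[x-h_j,x+h_j]$, $j\ge1$, on which some broken polynomial is $2$-admissible. Choose one, with branches $P_\pm$ and break $\tilde t\in W$. Put $Q=P_+-P_-$ and $g_t=P_-\one_{]-\infty,t[}+P_+\one_{[t,\infty[}$.
\item Form the compact interval of plausible breaks
\[
T=\Big\{t\in W:\Big|\int_{\tilde t}^tQ^2\Big|\le B\Lambda/n\Big\},\qquad w=|T|.
\]
\item Let $e_0=0$ and $e_\kappa(t)=\max_{0\le i<\kappa}w^i|Q^{(i)}(t)|$. Let $T^*$ be the set of minimisers on $T$ of the continuous function
\[
S(t)=\min_{0\le\kappa\le r}\max\{a_\kappa,\Gamma e_\kappa(t)\}.
\]
\item With $\gamma(t)=\int_Wg_t^2-2\int_Wg_t\,\rmd\mu_n$, choose $\hat t\in T^*$ such that $\gamma(\hat t)\le\inf_{T^*}\gamma+1/n$. Let $\check f(x)$ be the truncation of $g_{\hat t}(x)$.
\end{enumerate}
The window $W$ exists because admissibility is an empty condition on short intervals. For fixed $n$ all conditions are semi-algebraic in $x$, the data and the parameters, so the choices can be made measurably. We do not study their computational cost.

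The score $S$ favours breaks where the branches join smoothly, in the spirit of \cite{Chen}. The floor $a_\kappa$ creates ties between points that are nearly zeros of order $\kappa$ of $Q$. Step 4 resolves these ties by least squares, which avoids a logarithmic loss.

\begin{prop}\label{prop:local}
Let $n\ge n_0$ and $f\in\F(m,\Delta)$. There are an event $\Omega$ with $\PP(\Omega^c)\le Cn^{-\bar p}$ and a random function $U\ge0$ such that, on $\Omega$,
\[
|\check f(x)-f(x)|\le C\big((\log n/n)^{\frac{\alpha}{2\alpha+1}}+U(x)\big),\qquad x\in I_0\setminus\x,
\]
and such that for every $2<p<\infty$:
\begin{enumerate}[label=(\roman*)]
\item if $\Delta=0$, then $\E\|U\|_{p,I_0}^p\le C(\log n/n)^{\frac{p\beta+1}{2\beta+1}}$;
\item if $\Delta>0$, then $\E\|U\|_{p,I_0}^p\le Cn^{-\frac{2kp+1}{4k+1}}$ and $\E\|U\|_{I_0}\le Ca_k$.
\end{enumerate}
\end{prop}

\paragraph{The final estimator.}
We use $\check f$ only on the small set where the two estimators disagree most. With $\omega=(\log n)^{-\bar p/2}$, let
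\[
\hat\delta=\min\big\{\delta\ge0:\ |\{x\in I_0:|\tilde f(x)-\check f(x)|>\delta\}|\le\omega\big\}.
\]
Put $\mathcal E=\{x\in I_0:|\tilde f(x)-\check f(x)|>\hat\delta\}$ and
\[
\hat f=\check f\,\one_{\mathcal E}+\tilde f\,\one_{I_0\setminus\mathcal E}.
\]

\section{Proofs}\label{sec:prf}

All our estimators take values in $[0,M]$, so it is enough to prove the upper bounds for $n\ge n_0$.

\subsection{Proof of Theorem \ref{thm:UB} and of the upper bound in Theorem \ref{thm:cluster}}

We deduce them from the two propositions. Let $G^c=I_0\setminus G$. For $n\ge n_0$ we have $|G^c|\le\omega^2/2\le\omega/2$. By the definition of $\hat\delta$, $|\mathcal E|\le\omega$ and $|\{|\tilde f-\check f|\ge\hat\delta\}|\ge\omega$. Hence
\begin{equation}\label{eq:quantile}
|\{x\in G:|\tilde f(x)-\check f(x)|\ge\hat\delta\}|\ge\omega/2 .
\end{equation}
Since $|\hat f-\check f|\le\hat\delta$ everywhere,
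\[
|\hat f-f|\le|\tilde f-f|\one_G+|\check f-f|\one_{\mathcal E\cup G^c}+\hat\delta\one_{G^c}.
\]
Let $2<p\le\bar p$. By \eqref{eq:quantile}, $\hat\delta^p|G^c|\le\omega\|\tilde f-\check f\|_{p,G}^p$. Therefore, on $\Omega$,
\[
\|\hat f-f\|_{p,I_0}^p\le C\Big(\|\tilde f-f\|_{p,G}^p+\omega(\log n/n)^{\frac{p\alpha}{2\alpha+1}}+\|U\|_{p,I_0}^p\Big).
\]
The middle term is at most $n^{-p\alpha/(2\alpha+1)}$, and $\Omega^c$ contributes at most $Cn^{-\bar p}$ to the risk. Taking expectations gives \eqref{eq:UBp} and the bound of Theorem \ref{thm:cluster}.

For $p\le2$, choose $p'\in\,]2,\bar p]$ with $p'\alpha<2\alpha+1$. For the exponent $p'$ both second terms are $O(\log n/n)$, so the first term dominates. Jensen's inequality then bounds the risk for $p$ by $Cn^{-p\alpha/(2\alpha+1)}$.

Finally, \eqref{eq:quantile} implies $\hat\delta\le\|\check f-f\|_{I_0}+(2/\omega)^{1/q}\|\tilde f-f\|_{q,G}$, and $\omega^{-1/q}=(\log n)^{\alpha/(2\alpha+1)}$. As $\|\hat f-f\|_{I_0}\le\|\check f-f\|_{I_0}+\hat\delta$, the two propositions give \eqref{eq:UBinf}.\qed

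\subsection{Proof of Theorem \ref{thm:LB} and of the lower bound in Theorem \ref{thm:cluster}}

We use the following consequence of Theorems 2.2 and 2.5 in \cite{Tsyb}, valid for $1\le p\le\infty$. Suppose that a class contains $N\ge2$ densities at mutual $L_p(I_0)$ distances at least $\delta$, whose pairwise Kullback divergences are at most $(\log N)/(16n)$. Then $\inf_{\bar f}\sup_f\E\|\bar f-f\|_{p,I_0}\ge c\delta$, with $c$ absolute.

Take a compactly supported $C^\infty$ density that is constant and positive near $0$, and dilate it. We obtain a density $f_*$ that equals some $c_0>0$ on $I_0$ and lies in $\Sigma(s,L/2,M/2,\R)$ for $s=\alpha,\beta$. Let $\psi$ be a $C^\infty$ density supported in $[0,1/4]$. For $u$ supported in $[1/2,1]$, set
\[
f[u]=f_*+\theta\Big(u-\psi\int u\Big).
\]
In each family below, the uniform norm, the $\beta$-H\"older constant and the piecewise $\alpha$-H\"older constant of $u$ are bounded independently of $n$. For a small fixed $\theta>0$, $f[u]$ is then a density of the class, larger than $c_0/2$ on $I_0$. Moreover $\|f[u]-f[u']\|_{p,I_0}\ge\theta\|u-u'\|_p$. The Kullback divergence is at most the $\chi^2$ divergence, hence at most $C\theta^2\|u-u'\|_2^2$. Since $\theta$ may be decreased, it suffices to find $N\ge2$ well separated functions with $n\|u-u'\|_2^2\le C\log N$.

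\paragraph{The smooth terms.} This construction is classical. Let $\varphi\ne0$ be $C^\infty$ and supported in $[0,1]$. Consider the $N'\asymp1/h$ functions $h^\alpha\varphi((\cdot-1/2)/h-i)$, for integers $0\le i\le1/(2h)-1$. For $p<\infty$ take $h=n^{-1/(2\alpha+1)}$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsyb} gives at least $2^{N'/8}$ sums of these functions, any two of which differ in at least $N'/8$ terms. Their distances are at least $ch^\alpha$, and $n\|u-u'\|_2^2\le Cnh^{2\alpha}\le CN'$. For $p=\infty$ take the $N'$ functions themselves, with $h=(\log n/n)^{1/(2\alpha+1)}$. Their distances are $ch^\alpha$, and $n\|u-u'\|_2^2\le C\log n\le C\log N'$.

\paragraph{One irregularity.} We extend to order $k$ the example behind the $h^2$ barrier of \cite{ACDD}. Let $\chi$ be $C^\infty$, supported in $[0,1]$ and equal to $1$ on $[1/2,3/4]$. With $h=n^{-1/(4k+1)}\le1/4$, put
\[
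Q_h(y)=(y-\tfrac12)^k(y-\tfrac12-h)^k,\qquad u_0=\chi Q_h\one_{[\frac12,\infty[},\qquad u_1=\chi Q_h\one_{[\frac12+h,\infty[}.
\]
Each $u_i$ has one irregularity, and each derivative of $\chi Q_h$ is bounded uniformly in $h$. If $k\ge1$, then $u_i$ is $C^{k-1}$ and $u_i^{(k-1)}$ is uniformly Lipschitz, so the $\beta$-H\"older constant is bounded. Since $u_0-u_1=Q_h\one_{[1/2,1/2+h[}$, we have $\|u_0-u_1\|_p=c_{k,p}h^{2k+1/p}$ for $1\le p\le\infty$. In particular $n\|u_0-u_1\|_2^2\le C$. This proves Theorem \ref{thm:LB}.

\paragraph{A cluster.} Suppose that $m(\ell+1-k)>\ell+1$. The functions $(y-j)^i\one_{y\ge j}$, with $1\le j\le m$ and $k\le i\le\ell$, are linearly independent. Requiring a linear combination to vanish on $[m,\infty[$ imposes $\ell+1$ linear conditions. So some combination $\varphi\ne0$ is supported in $[1,m]$. It belongs to a $\beta$-H\"older ball, and $\varphi^{(\ell)}$ is constant on each piece. Take $h=(\log n/n)^{1/(2\beta+1)}$ and the $N\asymp1/h$ functions $h^\beta\varphi((\cdot-1/2)/h-im)$, for integers $0\le i\le1/(2mh)-1$. Each has at most $m$ irregularities, and their supports are disjoint. Their distances are $ch^{\beta+1/p}$, and $n\|u-u'\|_2^2\le C\log n\le C\log N$. With the smooth term, this proves the lower bound in Theorem \ref{thm:cluster}.\qed

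\subsection{Proof of Proposition \ref{prop:pilot}}

By Jensen's inequality we may take $p=q$. Let $j_*$ be the smallest $j\ge1$ with $2L\|K\|_1h_j^\alpha\le v_j$. Then $h_{j_*}\asymp n^{-1/(2\alpha+1)}$, and $j_*2^{j_*}\le n$ for $n\ge n_0$. Put $G=\{x\in[0,1[:d(x)>h_{j_*}\}$. By telescoping,
\begin{equation}\label{eq:tele}
|\tilde f(x)-f(x)|\le|\hat f_{h_{j_*}}(x)-f(x)|+\sum_{j=2}^{j_*}v_jZ_j(x)\one_{\{j\text{ inactive at }x\}}+M\one_{\{\hat\jmath(x)>j_*\}}.
\end{equation}
For $x\in G$, the $q$-th moment of the first term is at most $Cv_{j_*}^q$ by \eqref{eq:kernel}.

For the second term, let $A_{j,u}$ be the set of $x\in[0,1[$ at which $j$ is inactive and $Z_j(x)\ge D\sqrt u$. By \eqref{eq:active}, it is empty for $u\ge j$, and it meets each lattice $\mathcal L_j(y)$ in fewer than $2^{j-u}$ points for $u<j$. Integrating over $y\in[0,h_j[$ gives $|A_{j,u}|\le2^{-u}$. Thus
\[
\int_0^1Z_j(x)^q\one_{\{j\text{ inactive at }x\}}\rmd x\le D^q\sum_{u\ge0}(u+1)^{q/2}2^{-u}\le C.
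\]
So the $L_q$ norm of the second term is at most $C\sum_{j\le j_*}v_j\le Cv_{j_*}$, for every sample.

For the last term, fix $x\in G$, a level $j>j_*$ and $1\le u\le j$. Call $y\in\mathcal L_j(x)$ regular if $d(y)>h_{j-1}$. The point $x$ is regular, and at most $5m$ points of the lattice are not. At a regular point, \eqref{eq:kernel} gives $|f_{h_j}(y)-f_{h_{j-1}}(y)|\le v_j$.

Take $D\ge2\vee M$ and distinct regular points $y_1,\dots,y_N$. If $Z_j(y_i)\ge D\sqrt u$ for all $i$, then one of the $2^N$ functions $g=\sum_i\pm(K_{h_j}-K_{h_{j-1}})(\cdot-y_i)$ satisfies
\[
\int g\,\rmd(\mu_n-\mu)\ge ND\sqrt u\,v_j/2 .
\]
At most five of the supports overlap, so $\|g\|_\infty\le C_K2^j$ and $\int g^2\rmd\mu\le C_KMN2^j$, where $C_K$ depends only on $K$. Also $uv_j^2\le j2^j/n\le1$. Hence \eqref{eq:Bern} yields, with $c_K>0$ depending only on $K$,
\begin{equation}\label{eq:joint}
\PP\big(Z_j(y_i)\ge D\sqrt u\text{ for all }i\le N\big)\le2^Ne^{-c_KDNu}.
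\end{equation}

If $2^{j-u}<10m$, we apply \eqref{eq:joint} to the single point $x$. The probability of \eqref{eq:active} is then at most $Ce^{-c_KDj}$. Otherwise \eqref{eq:active} requires $N=2^{j-u-1}$ regular points to reach the threshold. They can be chosen in at most $\binom{2^j}{N}\le(e2^{u+1})^N$ ways, and $Nu\ge\max(u,j-u)\ge j/2$. For $c_KD>4$, the probability is therefore at most
\[
e^{-(c_KD-4)Nu}\le e^{-(c_KD-4)j/2}.
\]
Choose $D$ with $(c_KD-4)/2\ge\bar p(r+1)$, and sum over $u\le j$ and $j>j_*$. Since $q\alpha\le\bar p(r+1)$, we obtain
\[
\PP(\hat\jmath(x)>j_*)\le Ch_{j_*}^{\bar p(r+1)}\le Cv_{j_*}^q .
\]
As $v_{j_*}\asymp n^{-\alpha/(2\alpha+1)}$, the result follows from \eqref{eq:tele}.\qed

\subsection{Proof of Proposition \ref{prop:local}}

We begin with three lemmas.

\begin{lemma}\label{lem:poly}
Let $P\in\mathcal P$ and $J=[s,t]$, with $h=t-s>0$.
\begin{enumerate}[label=(\alph*)]
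\item We have $h^i\|P^{(i)}\|_J\le C_r\|P\|_J$ for all $i$, and $h\|P\|_J^2\le C_r\int_JP^2$. If $y$ is within distance $5h$ of $J$, then $|P(y)|\le C_r\|P\|_J$.
\item If $J$ is cut into $r$ intervals $J_i$ of equal length, then $\|P\|_J\le C_r\max_i|J_i|^{-1}|\int_{J_i}P|$.
\item For integers $0\le\kappa,\kappa'\le r$, with empty maxima equal to $0$,
\[
\|P\|_J\le C_r\Big(\max_{i<\kappa}h^i|P^{(i)}(s)|+\max_{i<\kappa'}h^i|P^{(i)}(t)|+h^{\kappa+\kappa'}\|P^{(\kappa+\kappa')}\|_J\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale to $J=[0,1]$. As $\mathcal P$ has finite dimension, it suffices to check that each right-hand side vanishes only for $P=0$. This is clear in (a). In (b), $P$ would have a zero inside each $J_i$. In (c), $P$ would have degree less than $\kappa+\kappa'$ and at least $\kappa+\kappa'$ zeros, counted with multiplicity.
\end{proof}

\begin{lemma}\label{lem:fit}
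Let $\Omega$ be the event that $f$ is $1$-admissible on $I_1=[-1/2,3/2]$. If $D$ is large enough in terms of $M$ and $\bar p$, then $\PP(\Omega^c)\le Cn^{-\bar p}$. On $\Omega$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $x\in I_0$ and $0<H\le1/2$. If a broken polynomial is within $\sigma(2H)$ of $f$ almost everywhere on $[x-H,x+H]$, then the window selected at $x$ contains $[x-H/2,x+H/2]$.
\item Let $J\subset I_1$ be an interval with $|J|\ge r\Lambda/n$, and let $P\in\mathcal P$ be $A$-admissible on $J$. For every $R\in\mathcal P$,
\[
\|P-R\|_J\le C_r\big((A+1)\sigma(|J|)+\|f-R\|_J\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the $O(n^2)$ intervals $J\subset I_1$ with endpoints in $-1/2+\mathbb Z/n$ and length at least $\Lambda/(2n)$. By \eqref{eq:Bern}, each satisfies $|(\mu_n-\mu)(J)|\le\frac14\sqrt{|J|\Lambda/n}$, except with probability $2e^{-c\Lambda/(M+1)}$, where $c$ is absolute. Let $\Lambda\ge4(M\vee1)$. Any interval $J\subset I_1$ with $|J|\ge\Lambda/n$ lies between two such intervals, whose lengths differ from $|J|$ by at most $2/n$. Outside the exceptional events, this gives
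\[
|(\mu_n-\mu)(J)|\le\tfrac14\sqrt{2|J|\Lambda/n}+2M/n\le|J|\sigma(|J|).
\]
A union bound proves the first claim.

In (a), the broken polynomial is $2$-admissible on $[x-H,x+H]$ because $\sigma$ decreases, and some $h_j$ lies in $]H/2,H]$. In (b), the mean of $P-f$ on each $J_i$ is at most $(A+1)\sigma(|J|/r)$ in absolute value. We conclude with Lemma \ref{lem:poly}(b).
\end{proof}

\begin{lemma}\label{lem:osc}
Let $t\in[-1/4,5/4]$. Let $Y_t(h)$ be the supremum of $|(\mu_n-\mu)(J)|$ over the intervals $J\subset[t-h,t+h]$, and set
\[
\xi_t(u)=\sup_{u\le h\le1/4}\big(Y_t(h)/h+(nh)^{-1/2}\big).
\]
Then $\E\,\xi_t(u)^p\le C(nu)^{-p/2}$ for $1/n\le u\le1/4$ and $p\ge2$.
\end{lemma}

\begin{proof}
Let $1/n\le h\le1/2$, and let $N$ be the number of observations in $[t-h,t+h]$, so that $\E N\le2Mnh$. We have $nY_t(h)\le2N\mathcal K+|N-\E N|$, where $\mathcal K$ is the Kolmogorov distance between the empirical law of these observations and their conditional law ($\mathcal K=0$ if $N=0$). The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that $\PP(\mathcal K>z\mid N)\le2e^{-2Nz^2}$. Together with Rosenthal's inequality, it gives
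\[
\E(nY_t(h))^p\le C\big(\E N^{p/2}+\E|N-\E N|^p\big)\le C(nh)^{p/2}.
\]
Now $\xi_t(u)\le(nu)^{-1/2}+\sum_iY_t(2^{i+1}u)/(2^iu)$, where the sum is over $i\ge0$ with $2^iu\le1/4$. Minkowski's inequality concludes the proof.
\end{proof}

We now work on $\Omega$ and fix $x\in I_0\setminus\x$. For $s\in\{\alpha,\beta\}$, define $\eta_s$ by $L(16\eta_s)^s=\sigma(16\eta_s)$. Then $\eta_s\asymp(\log n/n)^{1/(2s+1)}$, and $Lh^s\le\sigma(h)$ for $h\le16\eta_s$. Write
\[
\eta=\eta_\alpha,\qquad\eps=\sigma(\eta)\asymp(\log n/n)^{\frac{\alpha}{2\alpha+1}}.
\]
For $n\ge n_0$ we have $r\Lambda/n\le\eta\le1/16$ and $\eps\le1$. By the Cauchy--Schwarz inequality and the definition of $T$, the function $g_{\hat t}$ is $(2+\sqrt B)$-admissible on $W$. We shall also use the identity
\begin{equation}\label{eq:int}
\int_0^\infty\min\{z,\sigma(u)\}^p\,\rmd u=\frac{p}{p-2}\,z^{p-2}\frac{\Lambda}{n},\qquad z>0,\ p>2.
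\end{equation}

\paragraph{Step 1: a bound without separation.}
Let $H=\eta\wedge(d(x)\vee\eta_\beta)$. Let $R$ be the Taylor polynomial of $f$ at $x$, of degree $\ell$ if $H\le d(x)$, and of degree $(k-1)\vee0$ otherwise. In the second case $H\le\eta_\beta$. In both cases $|f-R|\le\sigma(2H)$ on $]x-H,x+H[$, so $W\supset[x-H/2,x+H/2]$ by Lemma \ref{lem:fit}(a).

On one of the intervals $[x-H/2,x]$ and $[x,x+H/2]$, the function $g_{\hat t}$ is a polynomial. If $H\ge2r\Lambda/n$, Lemma \ref{lem:fit}(b) gives $|\check f(x)-f(x)|\le C\sigma(H)$. Otherwise the same bound holds because $M\le C\sigma(H)$. Hence
\begin{equation}\label{eq:crude}
|\check f(x)-f(x)|\le C\big(\eps+\sigma(d(x)\vee\eta_\beta)\big).
\end{equation}
Taking $U(x)=\sigma(d(x)\vee\eta_\beta)$, and $z=\sigma(\eta_\beta)$ in \eqref{eq:int}, proves (i).

\paragraph{Step 2: reduction to a misplaced break.}
From now on $\Delta>0$, and $n$ is so large that $8\eta<\Delta$. If $d(x)\ge\eta$, the error is at most $C\eps$ by \eqref{eq:crude}. So let $d(x)=|x-t_0|<\eta$, with $t_0\in\x$.

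Let $R_-$ and $R_+$ be the left and right Taylor polynomials of $f$ at $t_0$, of degree $\ell$, and let $Q_0=R_+-R_-$. Each of $R_\pm$ is bounded by $M+L$ on an interval of length $\Delta\wedge\frac12$ with endpoint $t_0$. By Lemma \ref{lem:poly}(a), their derivatives at $t_0$ are bounded. Moreover $f$ is $C^{k-1}$ if $k\ge1$, and $k-1\le\ell$. With $V=[x-3\eta,x+3\eta]$, we get
\begin{equation}\label{eq:Q0}
Q_0^{(i)}(t_0)=0\quad(i<k),\qquad\|Q_0^{(i)}\|_V\le C\quad(i\ge0).
\end{equation}
On $[x-6\eta,x+6\eta]$ we have $|f-R_\pm|\le L(7\eta)^\alpha\le\sigma(12\eta)\le\eps$ on the corresponding side of $t_0$. Thus $W\supset V$ by Lemma \ref{lem:fit}(a).

Let $J_x$ be the closed interval of length $\eta$ that starts at $x$ and points away from $t_0$. If $\hat t\notin J_x$, then $g_{\hat t}$ is a polynomial on $J_x$, and Lemma \ref{lem:fit}(b) bounds the error by $C\eps$. So assume that $\hat t\in J_x$. Then $x$ lies between $t_0$ and $\hat t$. Apply Lemma \ref{lem:fit}(b) to $g_{\hat t}$ on $V_-=[x-3\eta,x-2\eta]$ and on $V_+=[x+2\eta,x+3\eta]$, and extrapolate with Lemma \ref{lem:poly}(a). This yields
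\begin{equation}\label{eq:branches}
\|P_\pm-R_\pm\|_V\le C\eps,\qquad\text{hence}\qquad|\check f(x)-f(x)|\le|Q(x)|+C\eps .
\end{equation}
Recall that $\int_TQ^2\le2B\Lambda/n$. If $w\ge\eta$, then $x$ is within distance $w$ of $T$, and Lemma \ref{lem:poly}(a) gives $|Q(x)|\le C\sigma(w)\le C\eps$. It remains to treat the case where $\hat t\in J_x$ and $w<\eta$.

\paragraph{Step 3: the true break belongs to $T$.}
Now $|\tilde t-x|<2\eta$, so the argument for \eqref{eq:branches} applies to the $2$-admissible function $g_{\tilde t}$. It gives $\|P_\pm-R_\pm\|_V\le C_r\eps$, with a constant that does not involve $B$.

Let $J$ be the interval between $\tilde t$ and $t_0$, so that $J\subset V$ and $|J|\le3\eta$. Inside $J$, either $g_{\tilde t}=P_+$ and $|f-R_-|\le\eps$, or $g_{\tilde t}=P_-$ and $|f-R_+|\le\eps$. If $|J|\ge r\Lambda/n$, Lemma \ref{lem:fit}(b) gives $\|Q\|_J\le C_r(\sigma(|J|)+\eps)\le C_r\sigma(|J|)$. If $|J|<r\Lambda/n$, we use $\|R_\pm\|_{V_\pm}\le M+1$ and Lemma \ref{lem:poly}(a) to get $\|Q\|_V\le C_r(M+1)$. In both cases
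\[
\int_JQ^2\le C_r(M+1)^2\Lambda/n .
\]
We fix $B$ equal to this last constant $C_r(M+1)^2$. Then $t_0\in T$.

\paragraph{Step 4: the order of vanishing doubles.}
Let $J^*\subset T$ be the closed interval between $t_0$ and $\hat t$. Put $h=|J^*|$ and $b=\|Q\|_{J^*}$. Then $d(x)\le h\le w<\eta$ and $|Q(x)|\le b$. By Lemma \ref{lem:poly}(a),
\begin{equation}\label{eq:b1}
b\le C\sigma(h)\le C\sigma(d(x)).
\end{equation}
By \eqref{eq:branches} and Lemma \ref{lem:poly}(a), $\eta^i\|(Q-Q_0)^{(i)}\|_V\le C\eps$ for all $i$. With \eqref{eq:Q0}, this shows that $e_k(t_0)\le C\eps$ and $h^i\|Q^{(i)}\|_{J^*}\le C(h^i+\eps)$.

Let $\hat\kappa$ attain the minimum that defines $S(\hat t)$. Since $\hat t$ minimises $S$ on $T$ and $t_0\in T$,
\begin{equation}\label{eq:score}
\max\{a_{\hat\kappa},\Gamma e_{\hat\kappa}(\hat t)\}=S(\hat t)\le S(t_0)\le\max\{a_k,C\Gamma\eps\}.
\end{equation}
Lemma \ref{lem:poly}(c), with order $k$ at $t_0$ and order $\hat\kappa$ at $\hat t$, gives
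\begin{equation}\label{eq:b2}
b\le C\big(\eps+S(\hat t)/\Gamma+h^{k+\hat\kappa}\big).
\end{equation}

$\bullet$ Suppose that $2k\ge\alpha$. Then $a_k\le C\eps$, so $a_{\hat\kappa}\le S(\hat t)\le C\Gamma\eps=n^{-\alpha/(2\alpha+1)+o(1)}$. For $n\ge n_0$ this forces $2\hat\kappa\ge\alpha$. Hence $h^{k+\hat\kappa}\le\eta^\alpha\le C\eps$, and $b\le C\eps$. In this case (ii) holds with $U=0$.

$\bullet$ Suppose from now on that $2k<\alpha$. For $n\ge n_0$ we have $C\Gamma\eps\le a_k$. Then \eqref{eq:score} and \eqref{eq:b2} give
\begin{equation}\label{eq:b3}
S(t_0)\le a_k,\qquad\hat\kappa\ge k,\qquad b\le C\big(a_k/\Gamma+h^{k+\hat\kappa}\big).
\end{equation}
Observe that $\min\{h^{2k+1},\sigma(h)\}\le(\Lambda/n)^{(2k+1)/(4k+3)}\le Ca_k/\Gamma$. If $\hat\kappa>k$, it follows from \eqref{eq:b1} and \eqref{eq:b3} that
\begin{equation}\label{eq:b4}
b\le C\min\{a_k/\Gamma,\sigma(d(x))\}.
\end{equation}

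\paragraph{Step 5: the case $\hat\kappa=k$.}
Here $S(t_0)\le a_k\le S(\hat t)$. Thus $t_0\in T^*$, and $\gamma(\hat t)\le\gamma(t_0)+1/n$. The function $g=g_{\hat t}-g_{t_0}$ equals $\pm Q$ on $J^*$ minus its right endpoint, and vanishes elsewhere. Expanding $\gamma$ gives
\[
\int g^2\le2\int g(f-g_{t_0})+2\int g\,\rmd(\mu_n-\mu)+\frac1n .
\]
By Lemma \ref{lem:poly}(a), the left-hand side is at least $cb^2h$. By \eqref{eq:branches}, the first integral on the right is at most $C\eps bh$. An integration by parts bounds the second by $(b+h\|Q'\|_{J^*})Y_{t_0}(h)\le CbY_{t_0}(h)$. These bounds hold for each sample, so the dependence of $Q$ and $h$ on the data is harmless. Therefore
\begin{equation}\label{eq:b5}
b\le C\big(\eps+Y_{t_0}(h)/h+(nh)^{-1/2}\big).
\end{equation}
Let $h_*=n^{-1/(4k+1)}$, so that $h_*^{2k}=a_k=(nh_*)^{-1/2}$ and $1/n\le h_*\le1/4$ for $n\ge n_0$. If $h\le h_*$, then $d(x)\le h_*$, and \eqref{eq:b3} gives $b\le Ca_k\le C\xi_{t_0}(h_*)$. If $h>h_*$, then $h\ge d(x)\vee h_*$ and we use \eqref{eq:b5}. In both cases
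\begin{equation}\label{eq:b6}
b\le C\big(\eps+\xi_{t_0}(d(x)\vee h_*)\big).
\end{equation}

\paragraph{Step 6: integration.}
By \eqref{eq:branches}, \eqref{eq:b4} and \eqref{eq:b6}, the pointwise bound of the proposition holds with
\[
U(x)=\sum_{t\in\x}\Big(\min\{a_k/\Gamma,\sigma(|x-t|)\}+\xi_t(|x-t|\vee h_*)\Big)\one_{\{|x-t|<\eta\}}.
\]
For $p>2$ the sequence $\Lambda\Gamma^{2-p}$ is bounded. So \eqref{eq:int} and Lemma \ref{lem:osc} yield
\[
\E\|U\|_{p,I_0}^p\le C\Big(\Big(\frac{a_k}{\Gamma}\Big)^{p-2}\frac\Lambda n+\int_0^\infty\big(n(u\vee h_*)\big)^{-p/2}\rmd u\Big)\le C\,\frac{a_k^{p-2}}{n}=Cn^{-\frac{2kp+1}{4k+1}}.
\]
Finally, $\xi_t$ is nonincreasing and $\E\,\xi_t(h_*)\le Ca_k$, so $\E\|U\|_{I_0}\le Ca_k$. This proves (ii).\qed

\end{document}
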